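# THE FIRST-ORDER PRICE OF AN UNKNOWN ATMOSPHERE IN PROPULSIVE-DIFFERENTIAL DRAG CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuel-optimal plans that combine thrust with differential drag assume that the atmospheric density is known over the whole control window. This paper determines how much delta-v is lost when it is not. The dynamics are linear, navigation is exact, and the density on each revolution is an unknown multiple of its forecast, between $1-\varepsilon$ and $1+\varepsilon$. A controller sees the density up to the present plus a fraction $H$ of the window. It must arrive exactly, and it is compared with a planner that knows the entire history. For almost every in-plane reconfiguration in near-circular orbit with an orbit-averaged forecast, the least worst-case excess delta-v is found in closed form, to first order in $\varepsilon$ and in the limit of many revolutions. When relative mean longitude dominates and the forecast is constant, this excess is the fraction $\frac{\varepsilon}{3}(1-2H)^3$ of the drag savings for $H\le\frac12$. Without look-ahead, an explicit correction rule attains this value, while re-solving with the unbiased forecast loses at least $3/2$ times as much. At any uncertainty level, and for any controllable linear swarm model, a tracking law loses at most $\varepsilon/2$ times the total forecast drag authority. This constant is sharp.

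## INTRODUCTION

Small satellites in formation carry little propellant, and in Low Earth Orbit they can save much of it by modulating attitude to produce differential drag. Hunter and D'Amico developed this hybrid form of control through Relative Orbital Elements (ROE) and reachable set theory [1, 2]. In a reconfiguration for the SWARM-EX mission, they find that drag removes 61% of the in-plane delta-v. That figure presumes perfect knowledge of the density for 100 orbits. In flight, the first burn and the attitude switches must be chosen before much of that density has been encountered. A mission designer needs to know how much of the savings survives, which controller preserves it, and what a better forecast is worth.

Earlier work treats optimality and uncertainty separately. With known dynamics, minimum-fuel plans follow from convex duality [3, 4], in closed form for many ROE reconfigurations [2, 5] and numerically for general combinations of actuators [6]. With uncertain density, feedback and receding-horizon laws steer drag-only formations to their targets [7, 8]. Reference [2] closes by suggesting that periodic re-solving could reject modeling errors while preserving optimality. The closest work is its sequel [9], which identifies density as the dominant error, re-solves the drag plan with the burns held fixed, and proves Lyapunov stability. These robustness results concern convergence and accuracy. They do not bound the propellant that every causal controller must lose.

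Several ideas are borrowed from other areas. Regret against a clairvoyant controller has been studied for quadratic costs [10], and primer vector theory has been extended to stochastic trajectory design [11]. Martingale multipliers are classical in stochastic optimization [12, 13], and the duality used below follows the pattern of superhedging under transaction costs [14]. The tracking law uses the minimax-regret order quantity of the newsvendor problem [15].

This paper makes three contributions.

1. The minimax excess delta-v is found in closed form for almost every in-plane near-circular reconfiguration, including tied dominance cases and any look-ahead (Theorem 2). The result is first order in the density error and holds over extended windows with an orbit-averaged forecast. It rests on a variational formula for general linear time-variant (LTV) systems (Theorem 1).
2. A correction rule attains this value when there is no look-ahead. A simpler tracking law has a sharp guarantee at every uncertainty level (Theorem 3).
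3. For longitude-dominant reconfigurations with a constant forecast and extended windows, no controller without look-ahead can preserve optimality. For small errors, both unbiased re-solving and fixed burns fall short of the best possible by explicit factors (Theorem 4).

The sections below define the problem, extend reachable set theory to causal controllers, evaluate the result in ROE space, construct the controllers, and compare them with existing strategies.

## PROBLEM DEFINITION

### State Representation

The control window is scaled to $t\in[0,1]$ and divided into $K$ equal steps, with step $k$ beginning at $t_k=(k-1)/K$. The pseudostate $x\in\mathbb R^n$ is the desired final state minus the freely propagated initial state. A velocity increment $dv$ at time $t$ contributes $\Gamma_K(t)\,dv$ to it.

The thrust history $v$ is a vector measure, so impulses and continuous thrust are both allowed. Its cost is $J=\int\|dv\|$ for a norm with dual $\|\cdot\|_*$. For a swarm, $v$ stacks the thrusts of all spacecraft and the norm is the sum of their Euclidean norms.

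The input matrix is continuous and satisfies

$$\Gamma_K(t)=\Gamma(t,2\pi Kt)+O(1/K) \tag{1}$$

uniformly, where $\Gamma(t,\theta)$ is Lipschitz on $[0,1]\times S^1$. Controllability is assumed in the following form: for every $r<1$, the columns of $\Gamma(t,\theta)$ with $t\ge r$ span $\mathbb R^n$. If nothing depends on the phase $\theta$, Eq. (1) describes an LTV system on a fixed window, and $K$ only sets the time resolution of the density. Otherwise the steps are revolutions, and $K\to\infty$ is the extended-window limit.

The main example, called the *near-circular model*, is the $J_2$-perturbed in-plane model of [2] over $K$ anomalistic revolutions. Let $a_c$ and $n_c$ be the chief's semi-major axis and mean motion. Let $\Phi_{21}$ be the entry of the state transition matrix that carries $\delta a$ into $\delta\lambda$ across the whole window, and put

$$x=\tfrac12a_cn_c\,\big(\Delta\delta a,\ \Delta\delta\lambda/\Phi_{21},\ \Delta\delta e_x,\ \Delta\delta e_y\big).$$

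After a fixed rotation of the eccentricity plane, the tangential and radial columns of $\Gamma$ are

$$\hat\gamma(t,\theta)=(1,\ 1-t,\ \cos\theta,\ \sin\theta),\qquad (0,\ 0,\ \tfrac12\sin\theta,\ -\tfrac12\cos\theta). \tag{2}$$

The effect of a radial burn on $x_2$ is $-1/\Phi_{21}=O(1/K)$, which is the remainder in Eq. (1).

### Differential Drag

There are $N$ drag inputs. Input $i$ produces the acceleration $\rho(t)u_i(t)e_i(t,2\pi Kt)$, where $u_i\in[-1,1]$ is the attitude command. The Lipschitz vector $e_i$ is the forecast of the largest available acceleration, and $D_i=\|e_i\|$ is the forecast drag authority. The factor $\rho$ is the ratio of true to forecast density. It is constant on each step and otherwise arbitrary in $[1-\varepsilon,1+\varepsilon]$, where $0<\varepsilon<1$.

With $\gamma_i=\Gamma e_i$ and $\gamma_{K,i}(t)=\Gamma_K(t)e_i(t,2\pi Kt)$, the dynamic constraint is

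$$x=\int\Gamma_K\,dv+\int_0^1\rho\sum_iu_i\gamma_{K,i}\,dt. \tag{3}$$

In the near-circular model, $N=1$ and $e_1$ is tangential. Its magnitude $D(t)>0$ does not depend on $\theta$, matching the orbit-averaged density used in [9].

### Causal Hybrid Control Problem

Let $V_K(\rho)$ be the least cost subject to Eq. (3) when $\rho$ is known in advance. A *controller with look-ahead* $H\in[0,1)$ chooses $v$ and $u$ during step $k$ from the values of $\rho$ on $[0,k/K+H)$. It must satisfy Eq. (3) for every admissible $\rho$. In particular, a controller with $H=0$ knows the past and current density only.

The *regret* of a controller is $\sup_\rho[J(\rho)-V_K(\rho)]$. The quantity studied here is the least possible regret,

$$R_K(\varepsilon,H)=\inf_{\text{controllers}}\ \sup_\rho\ \big[J(\rho)-V_K(\rho)\big]. \tag{4}$$

## REACHABLE SET THEORY

### Known Density

Let $\mathcal B_K=\{\zeta:\|\Gamma_K(t)^T\zeta\|_*\le1\text{ for all }t\}$. When this set is bounded, the least cost of producing $y$ by thrust alone is attained and equals $\max_{\zeta\in\mathcal B_K}\zeta\cdot y$ [3, 4]. The drag reachable set is compact and convex, so the minimax theorem [16] gives

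$$V_K(\rho)=\max_{\zeta\in\mathcal B_K}\Big[\zeta\cdot x-\int_0^1\rho\sum_i|\zeta\cdot\gamma_{K,i}|\,dt\Big]. \tag{5}$$

In the *averaged problem*, burns may be placed at any $(t,\theta)$. A drag profile $u(t,\theta)$ has effect $\int\sum_i\langle u_i\gamma_i\rangle\,dt$, where $\langle\cdot\rangle$ is the mean over $\theta$. Define

$$h_t(\zeta)=\sum_i\big\langle|\zeta\cdot\gamma_i(t,\cdot)|\big\rangle,\qquad B_r=\{\zeta:\|\Gamma(t,\theta)^T\zeta\|_*\le1\text{ for all }t\ge r\text{ and all }\theta\}.$$

By the same duality, the optimal cost of the averaged problem is

$$V(x)=\max_{\zeta\in B_0}\Big[\zeta\cdot x-\int_0^1h_t(\zeta)\,dt\Big]. \tag{6}$$

Call $x$ *regular* if the maximizer $\eta$ is unique. The maximizers are the subgradients of the convex function $V$. Hence almost every $x$ is regular, and then $\nabla V(x)=\eta$. This $\eta$ is the supporting normal of the hybrid reachable set.

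An averaged plan is *realized* at finite $K$ as follows. Each burn at $(t,\theta)$ is moved to the time in the same step at which the phase is $\theta$. On step $k$, the profile $u$ is replaced by $K\int_{t_k}^{t_k+1/K}u(t',2\pi Kt)\,dt'$. This operation is linear, preserves $|u_i|\le1$, and does not increase cost. Since $\rho$ is constant on steps, Eq. (1) shows that it changes the effect of a plan of bounded cost by $O(1/K)$.

**Lemma 1.** *For each $r<1$ there is $M_r$ such that, for all large $K$, burns in $[r,1]$ produce any $y$ at cost at most $M_r|y|$. If $x$ is regular, then uniformly in $\rho$,*

$$V_K(\rho)=\eta\cdot x-\int_0^1\rho\,h_t(\eta)\,dt+o(\varepsilon)+O(1/K). \tag{7}$$

*Proof.* Choose a basis among the columns of $\Gamma(t,\theta)$ with $r<t<1$. Realization perturbs it by $O(1/K)$, which proves the first claim.

The gauges of $\mathcal B_K$ and $B_0$ differ by $O(|\zeta|/K)$. Averaging Eq. (5) over each step therefore gives

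$$V_K(\rho)=\max_{\zeta\in B_0}\Big[\zeta\cdot x-\int_0^1\rho\,h_t(\zeta)\,dt\Big]+O(1/K). \tag{8}$$

Taking $\zeta=\eta$ gives the lower bound in Eq. (7). A maximizer $\zeta_\rho$ of Eq. (8) is within $O(\varepsilon)$ of the optimal value in Eq. (6). By compactness and uniqueness, $\zeta_\rho\to\eta$ uniformly in $\rho$ as $\varepsilon\to0$. The maximum in Eq. (8) is at most $V(x)-\int(\rho-1)h_t(\zeta_\rho)\,dt$, and replacing $\zeta_\rho$ by $\eta$ changes this by $O(\varepsilon|\zeta_\rho-\eta|)$. ∎

### Unknown Density

As time passes, fewer maneuvers remain, and they constrain the supporting normal less. A causal controller is therefore tested against a normal that moves at random.

An *admissible martingale* is an $\mathbb R^n$-valued martingale $(\eta_r)_{r<1}$ on a finite probability space. It is right-continuous and piecewise constant with finitely many jump times, equals $\eta$ for $r<0$, and satisfies

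$$\eta_r\in B_r,\qquad \mathbb E\,h_t(\eta_r)=h_t(\eta)\qquad\text{for }0\le r<1,\ r\le t\le1. \tag{9}$$

**Theorem 1.** *Let $x$ be regular. As $\varepsilon\to0$ and $\varepsilon K\to\infty$,*

$$\frac{R_K(\varepsilon,H)}{\varepsilon}\longrightarrow C_H:=\sup\ \mathbb E\int_0^1\big|h_t(\eta_{t-H})-h_t(\eta)\big|\,dt, \tag{10}$$

*where the supremum is over admissible martingales.*

*Proof of the lower bound.* Fix an admissible martingale with filtration $\mathcal F_r$. Put $r_k=t_k-H-1/K$ and

$$\Delta_k=h_{t_k}(\eta)-h_{t_k}(\eta_{r_k}),\qquad \rho_k=1+\varepsilon\,\mathrm{sign}\,\Delta_k .$$

Use $\rho_k$ as the density on step $k$. If step $l$ is visible during step $k$, then $r_l<t_k$. For any controller, the effect $y_k$ of step $k$ is therefore $\mathcal F_{t_k}$-measurable. Since $\sum_ky_k=x$, the martingale property and Eq. (9) give

$$\eta\cdot x=\mathbb E[\eta_{t_K}\cdot x]=\sum_k\mathbb E[\eta_{t_k}\cdot y_k]\le\big(1+O(\tfrac1K)\big)\mathbb EJ+\frac1K\sum_k\mathbb E\big[\rho_kh_{t_k}(\eta_{t_k})\big]+O(\tfrac1K).$$

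Jensen's inequality gives $\mathbb E[h_{t_k}(\eta_{t_k})\mid\mathcal F_{r_k}]\ge h_{t_k}(\eta_{r_k})$. Both sides have expectation $h_{t_k}(\eta)$, so they are equal. Thus $\eta_{t_k}$ may be replaced by $\eta_{r_k}$ in the last sum. Subtracting Eq. (7) and using $\mathbb E\Delta_k=0$ yields

$$\mathbb E[J-V_K]\ge\frac{\varepsilon}{K}\sum_k\mathbb E|\Delta_k|-o(\varepsilon)-O(1/K). \tag{11}$$

The average of $\mathbb E|\Delta_k|$ converges to the expectation in Eq. (10). The worst case over $\rho$ is at least the mean, so $\liminf R_K/\varepsilon\ge C_H$. ∎

*Proof of the upper bound.* The proof prices small corrections, solves a finite game, and converts its solution into a controller.

*Step 1: corrections.* Fix an optimal averaged plan $(v^*,u^*)$ for $x$, and let $d(t)=\sum_i\langle u_i^*\gamma_i\rangle$. Optimality gives $\eta\cdot d(t)=h_t(\eta)$ almost everywhere.

A *correction from time $r$* consists of burns in $[r,1]$ and a change $\nu(u-u^*)$ of the drag profile on $[r,1]$, where $\nu\ge0$ and $|u_i|\le1$. These corrections form a convex cone. Let $f_r(y)$ be the infimum of the costs of those with effect $y$. By controllability, $f_r$ is finite and sublinear.

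A vector $\zeta$ satisfies $\zeta\cdot y\le f_r(y)$ for all $y$ exactly when it lies in

$$\Pi_r=\{\zeta\in B_r:\ \zeta\cdot d(t)=h_t(\zeta)\text{ for almost every }t\ge r\}.$$

Hence $f_r$ is the support function of the compact convex set $\Pi_r$, which contains $\eta$.

*Step 2: a finite game.* Fix $0<\tau<1-H$ and divide $[H,1-\tau]$ into $L$ blocks of length $\ell<\tau$. Block $j$ ends at $H+j\ell$. Let $d_j$ be the integral of $d$ over the following interval $[H+j\ell,H+(j+1)\ell]$.

In the game, signs $\xi_1,\dots,\xi_L\in\{\pm1\}$ are revealed in order. A strategy is a vector $G$ and vectors $y_j(\xi_1,\dots,\xi_j)$ such that

$$\sum_j(\xi_jd_j+y_j)=G\quad\text{for all }\xi. \tag{12}$$

Its payoff is

$$\max_\xi\sum_j\big[f_{j\ell}(y_j)-\eta\cdot y_j\big]. \tag{13}$$

Let $W$ be the infimum of the payoff. The claim is that $W\le C_H$.

The payoff is the maximum of $\mathbb E_\pi\sum_j(\zeta_j-\eta)\cdot y_j$ over laws $\pi$ of $\xi$ and adapted vectors $\zeta_j\in\Pi_{j\ell}$. Take as variables $\pi$ and the products of each $\zeta_j$ with the probability of its node in the tree. These variables range over a compact convex set, and the expression is bilinear in them and in $y$. The minimax theorem [16] allows the infimum and maximum to be exchanged.

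Write $y_j=-\xi_jd_j+y_j'$. The $y'$ form the linear space of adapted sequences with constant sum. The inner infimum is $-\infty$ unless $\mathbb E\sum_j(\zeta_j-\eta)\cdot y_j'$ vanishes on this space. Taking $y_1'$ constant and the rest zero forces $\mathbb E\zeta_1=\eta$. Taking $y_j'=-y_{j+1}'$ to be any function of $\xi_1,\dots,\xi_j$ forces $(\zeta_j)$ to be a martingale. For some such martingale,

$$W=\mathbb E\sum_j\xi_j(\eta-\zeta_j)\cdot d_j\le\mathbb E\sum_j\int_{H+j\ell}^{H+(j+1)\ell}\big|h_t(\eta)-h_t(\zeta_j)\big|\,dt,$$

where the inequality uses $\eta,\zeta_j\in\Pi_{j\ell}$.

Let $\eta_r$ start at $\eta$ and jump to $\zeta_j$ at time $j\ell$. For almost every $t\ge j\ell$,

$$\mathbb Eh_t(\zeta_j)=\mathbb E\zeta_j\cdot d(t)=h_t(\eta).$$

By continuity this holds for all $t\ge j\ell$. The martingale is thus admissible, and $W\le C_H$.

*Step 3: the controller.* Choose a strategy and, at each node, a correction from time $j\ell$ with effect $y_j$ and cost $J_j$, such that

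$$\sum_j(J_j-\eta\cdot y_j)\le C_H+\tau. \tag{14}$$

Extend these corrections to $\xi\in[-1,1]^L$ by averaging over the vertices with weights $\prod_j\frac12(1\pm\xi_j)$. This preserves adaptedness and Eqs. (12) and (14). In flight, $\xi_j$ is the mean of $(\rho-1)/\varepsilon$ over block $j$. It is known at the start of the step that contains time $j\ell$.

At the start of the window, the controller computes

$$x'=x-\varepsilon G-\int_0^H(\rho-1)\,d(t)\,dt$$

and an optimal averaged plan $(v',u')$ for $x+(x'-x)/\sqrt\varepsilon$. The base plan

$$(1-\sqrt\varepsilon)(v^*,u^*)+\sqrt\varepsilon\,(v',u')$$

has effect $x'$. Since $V$ is differentiable at $x$, its cost is at most $V(x)+\eta\cdot(x'-x)+o(\varepsilon)$.

The controller adds $\varepsilon$ times each correction as it becomes known, and realizes the sum. For small $\varepsilon$, the total drag profile is a convex combination of feasible profiles, and it equals $u^*+O(\sqrt\varepsilon)$ uniformly. From the step containing $1-\tau$ onward, the controller also cancels the acceleration error $(\rho-1)\sum_iu_ie_i$ by thrust. This costs $O(\varepsilon\tau+1/K)$, with a constant independent of $\tau$.

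By Eq. (12), the resulting effect differs from $x$ by

$$\int_H^{1-\tau}(\rho-1)\,d(t)\,dt-\varepsilon\sum_j\xi_jd_j+O(\varepsilon^{3/2}+1/K).$$

The first two terms together have norm at most $\varepsilon\omega_\ell$, where

$$\omega_\ell=\sum_j\int_{\text{block }j}|d(t)-d_j/\ell|\,dt.$$

Continuity of translation in $L^1$ gives $\omega_\ell\to0$ as $\ell\to0$. The miss is known by time $1-\tau$, and the controller removes it with the burns of Lemma 1.

By Eqs. (12) and (14), the base plan and corrections cost at most

$$V(x)-\int_0^H(\rho-1)h_t(\eta)\,dt-\varepsilon\sum_j\xi_j\,\eta\cdot d_j+\varepsilon(C_H+\tau)+o(\varepsilon).$$

The two subtracted terms sum to $\int_0^1(\rho-1)h_t(\eta)\,dt$, up to $O(\varepsilon\omega_\ell+\varepsilon\tau)$. Comparison with Eq. (7) gives

$$\limsup R_K/\varepsilon\le C_H+O(\tau)+(M_{1-\tau}+|\eta|)\,\omega_\ell .$$

Let $\ell\to0$ and then $\tau\to0$. ∎

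## REACHABLE SET ANALYSIS

### Switching Function and Dominance Cases

This section evaluates $C_H$ in the near-circular model. Each $\zeta$ is identified with the function $q=\zeta\cdot\hat\gamma$. By Eq. (2), the largest primer norm over a revolution is $\max_\theta|q|$. Hence $B_r$ consists of the functions with $|q|\le1$ on $[r,1]\times S^1$.

The optimal normal $\eta$ gives the drag switching function

$$p(t,\theta)=\eta\cdot\hat\gamma=\bar p(t)+c\cos(\theta-\psi),\qquad c\ge0,$$

where $\bar p$ is affine with slope $\beta$. Write $\bar p=A+B(2t-1)$. Then $B_0$ is the set $|A|+|B|+c\le1$, and the averaged cost of producing $y$ by thrust is

$$\max\{|y_1|,\ |y_1-2y_2|,\ |(y_3,y_4)|\}. \tag{15}$$

These three terms are the $\delta a$, $\delta\lambda$ and $\delta e$ dominance cases of [2, 5]. Nonzero values of $A$, $B$ and $c$ mark cases that are tied for the maximum after drag has been applied.

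Define the mean drag efficiency and the best remaining burn efficiency by

$$\mu(t)=\langle|p(t,\cdot)|\rangle,\qquad P(r)=c+\max\{|\bar p(r)|,|\bar p(1)|\}.$$

Explicitly, $\mu=|\bar p|$ when $|\bar p|\ge c$, and $\mu=\frac2\pi\big(\bar p\arcsin(\bar p/c)+\sqrt{c^2-\bar p^2}\big)$ otherwise.

If $p$ takes both signs, let the *last switch time* $t_s$ be the supremum of those $r$ for which it takes both signs on $[r,1]\times S^1$. When $t_s<1$, replace $x$ by $-x$ if necessary so that $p>0$ after $t_s$. In that case

$$\beta>0,\qquad \bar p(t_s)=c,\qquad P(1)=2c+\beta(1-t_s).$$

### Closed-Form Minimax Cost

**Theorem 2.** *In the near-circular model, let $x$ be regular. If $p$ does not take both signs, then $C_H=0$. Otherwise, as $\varepsilon\to0$ and $\varepsilon K\to\infty$,*

$$R_K(\varepsilon,H)=2\varepsilon\int_H^1D(t)\,\kappa(t)\,dt+o(\varepsilon), \tag{16}$$

*where, with $\bar p=\bar p(t)$,*

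$$\kappa(t)=\begin{cases}\mu(t)\,\big[1-P(t-H)\big], & t-H<t_s,\\[4pt] \bar p(1-\bar p)-c\min\{\bar p,\,1-\bar p\}-\beta\min\{(1-\bar p)H,\ \bar p(1-t)\}, & t-H>t_s.\end{cases} \tag{17}$$

*Proof.* If $\eta=0$, Eq. (9) gives $C_H=0$. Suppose next that $\eta\ne0$ and $p\ge0$. The optimal plan then uses $u^*\equiv1$ and only prograde burns, so $q\equiv1$ also maximizes Eq. (6). Regularity gives $p\equiv1$. Equation (9) then forces $h_t(\eta_r)=D(t)$, and again $C_H=0$. The case $p\le0$ is symmetric.

Now let $p$ take both signs. Fix $t>H$, put $r=t-H$, and let $q=\eta_r\cdot\hat\gamma$ for an admissible martingale. Since $\mathbb Eq=p$, Eq. (9) is an equality case of Jensen's inequality. It forces $qp\ge0$ on $[r,1]\times S^1$. The integrand of Eq. (10) has expectation

$$2D(t)\,\mathbb E\big(\mu(t)-\langle|q(t,\cdot)|\rangle\big)_+ .$$

The last expectation will be bounded by $\kappa(t)$, and one martingale will be shown to attain the bound at every $t$.

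*Before the last switch.* If $r<t_s$, then $q$ vanishes wherever $p$ changes sign in $[r,1]\times S^1$. This set contains one of the following:

- a circle, if $c=0$;
- two segments of distinct constant phase, if $c>0$ and $\beta=0$;
- an arc with infinitely many phases, if $c>0$ and $\beta\ne0$.

In each case the vectors $\hat\gamma$ on the set span a three-dimensional space, which must be $\eta^\perp$. Hence $q=\sigma p$, with $0\le\sigma\le1/P(r)$ and $\mathbb E\sigma=1$. Because $(1-\sigma)_+\le1-\sigma P(r)$, the expectation is at most $\mu(t)[1-P(r)]$. Equality holds if $\sigma\in\{0,1/P(r)\}$.

*After the last switch.* If $r>t_s$, then $0\le q\le1$ on $[r,1]\times S^1$. Write

$$q(t',\theta)=\tfrac12+A'+B'\,\frac{2t'-1-r}{1-r}+C'\cdot(\cos\theta,\sin\theta).$$

The constraint becomes $|A'|+|B'|+|C'|\le\frac12$. Thus $q$ is a convex combination of the constants $0$ and $1$, a ramp, and a raised cosine $\frac12(1+\cos(\theta-\psi'))$. The rising ramp $(t'-r)/(1-r)$ has weight $2B'_+$, and the cosine has weight $2|C'|$. At time $t$, their means over $\theta$ are $H/(1-r)$ and $\frac12$.

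Put $X=\langle q(t,\cdot)\rangle$ and $\chi(X)=\min\{(1-\bar p)X,\ \bar p(1-X)\}$. The function $\chi$ is concave and nonnegative on $[0,1]$, and

$$(\bar p-X)_+=\bar p(1-X)-\chi(X).$$

Concavity gives

$$\chi(X)\ge2B'_+\,\chi\Big(\frac H{1-r}\Big)+2|C'|\,\chi\Big(\frac12\Big).$$

From $\mathbb Eq=p$ it follows that $\mathbb EX=\bar p$, $2\,\mathbb EB'_+\ge\beta(1-r)$ and $\mathbb E|C'|\ge c$. Therefore

$$\mathbb E(\bar p-X)_+\le\bar p(1-\bar p)-\beta(1-r)\,\chi\Big(\frac H{1-r}\Big)-2c\,\chi\Big(\frac12\Big)=\kappa(t).$$

Equality holds if $q$ takes only the values $0$, $1$, the rising ramp, and the raised cosine with phase $\psi$.

*Attainment.* Let $U$ be uniform on $[0,1]$. The function $P$ is nonincreasing. It is positive, since $P(1)=0$ would make $p$ one-signed. For $0\le r\le t_s$, set

$$q_r=\mathbf 1_{\{U\le P(r)\}}\,\frac{p}{P(r)}.$$

For $t_s<r<1$, set

$$q_r(t',\theta)=\begin{cases}\frac12(1+\cos(\theta-\psi)), & U\le2c,\\ (t'-r)/(1-r), & 2c<U\le2c+\beta(1-r),\\ 1, & 2c+\beta(1-r)<U\le P(1),\\ 0, & U>P(1).\end{cases}$$

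Direct summation gives $\mathbb Eq_r=p$, and the corresponding partitions of $[0,1]$ refine as $r$ increases. For $r_1\le t_s$ and $r_2>r_1$, the function $q_{r_2}$ vanishes outside $\{U\le P(r_1)\}$. Its conditional mean on that event is therefore $p/P(r_1)$.

For $t_s<r_1<r_2$, only the ramp cell splits. It remains a ramp with conditional probability $(1-r_2)/(1-r_1)$ and otherwise becomes $1$. Its conditional mean is

$$\frac{t'-r_2}{1-r_1}+\frac{r_2-r_1}{1-r_1}=\frac{t'-r_1}{1-r_1}.$$

So $(q_r)$ is a martingale. It satisfies $|q_r|\le1$ and $q_rp\ge0$ on $[r,1]\times S^1$, and it meets both equality conditions.

Sampling it on a finite grid gives an admissible martingale. As the mesh tends to zero, bounded convergence shows that the expectation in Eq. (10) tends to $2\int_H^1D\kappa\,dt$. Theorem 1 completes the proof. ∎

For $H=0$, the function $\kappa$ is positive on $(t_s,1)$. Hence, when $p$ takes both signs, **the first-order loss vanishes exactly when $t_s=1$ and $P(1)=1$**. In words, the drag must keep switching until the end of the window, and a burn at the end must be fully efficient.

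Table 1 lists the values obtained by integrating Eq. (17). Reconfigurations with all three cases tied are covered by the same equation.

**Table 1. First-order minimax cost for constant $D$ and $H=0$, with $0<b<1$.**

| Dominance case | Switching function, up to sign | $C_0$ |
|---|---|---|
| $\delta a$, $\delta e$, or $\delta a/\delta e$ | $\bar p$ constant | $0$ |
| $\delta\lambda$ | $p=2t-1$ | $D/6$ |
| $\delta a/\delta\lambda$, burns at the end | $p$ rises from $-b$ to $1$ | $\dfrac{D}{3(1+b)}$ |
| $\delta a/\delta\lambda$, burns at the start | $p$ rises from $-1$ to $b$ | $\dfrac{D\,[1+3b^2(1-b)]}{3(1+b)}$ |
| $\delta\lambda/\delta e$ | $\bar p=(1-c)(2t-1)$ | $\dfrac{D\,(1-2c)_+^2(2+5c)}{12(1-c)}$ |

In the $\delta\lambda$ case, $t_s=\frac12$ and $P\equiv1$. With $s=1-t$, Eq. (17) becomes $\kappa=2s(1-2s-2H)_+$. For constant $D$, drag saves $D/2$ under the forecast, and

$$C_H=\frac D6\,(1-2H)_+^3. \tag{18}$$

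To first order, the fraction of the savings lost is $\frac\varepsilon3(1-2H)_+^3$.

## HYBRID ARCHITECTURE

### Minimax Corrections Without Look-Ahead

The game in Theorem 1 has exponentially many nodes. In the near-circular model with $H=0$, it can be replaced by a rule that responds to each block separately. Suppose that $p$ takes both signs, and let $\xi\in[-1,1]$ be the normalized density error of the block just completed. During the next block, the rule schedules corrections at a rate $y(t)$.

*Before the last switch.* Let $\hat\gamma_*$ be the effect of a most efficient remaining unit burn, so that $\eta\cdot\hat\gamma_*=P(t)$. Set

$$y=(1-\xi)D\mu\,\hat\gamma_*-(1+\xi)(1-P)\,d+(1+\xi)(D\mu\,\hat\gamma_*-Pd). \tag{19}$$

The first term is a burn, and the second is a reduction of drag. The third lies in $\eta^\perp$ and corresponds to shifting the remaining attitude switches. It has zero cost $f_t$, because the spanning argument in Theorem 2 gives $\Pi_t\subset\mathbb R\eta$. Therefore

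$$f_t(y)\le(1-\xi)D\mu,\qquad \eta\cdot y=D\mu(2P-1-\xi).$$

*After the last switch.* Let $\hat\gamma_+=\hat\gamma(t,\psi)$ and $\hat\gamma_-=\hat\gamma(t,\psi+\pi)$, so that $d=\frac D2(\hat\gamma_++\hat\gamma_-)$. Put $w_+=\min\{\bar p,\frac12\}$ and $w_-=\bar p-w_+$, and set

$$y=D\sum_\pm\Big[(1-\xi)w_\pm-(1+\xi)\big(\tfrac12-w_\pm\big)\Big]\hat\gamma_\pm. \tag{20}$$

The positive terms are burns. The negative terms are drag reductions near the two phases. They have zero cost $f_t$, because $q\ge0$ on $[t,1]\times S^1$ for every element of $\Pi_t$. Therefore

$$f_t(y)\le(1-\xi)D\bar p,\qquad \eta\cdot y=D\big[2\bar p^2+2c\min\{\bar p,1-\bar p\}-(1+\xi)\bar p\big].$$

In both cases, $\xi d+y$ does not depend on $\xi$, and $f_t(y)-\eta\cdot y\le2D\kappa$. Take $y_j=\int_{j\ell}^{(j+1)\ell}y\,dt$ with $\xi=\xi_j$. Then Eq. (12) holds. Since $f_{j\ell}$ is sublinear and $f_{j\ell}\le f_t$ for $t\ge j\ell$, the payoff in Eq. (13) is at most $C_0$. Step 3 of Theorem 1 turns this rule into controllers whose regret divided by $\varepsilon$ approaches $C_0$.

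When $c=0$, both $\hat\gamma_\pm$ may be replaced by their mean, and the $\delta\lambda$ rule becomes simple. In the first half of the window, density errors are absorbed by moving the switch. In the second half, the orbit-mean tangential acceleration is steered to $D[1-\varepsilon+2\varepsilon(2t-1)]$. The planning density thus rises linearly from its lowest possible value to its highest.

### Tracking at Any Uncertainty Level

The same choice of planning density gives a guarantee that needs no limit and applies to swarms.

**Theorem 3.** *For any $K$ with $\mathcal B_K$ bounded, any $x$, and any $0<\varepsilon<1$,*

$$R_K(\varepsilon,0)\le\frac\varepsilon2\int_0^1\sum_iD_i(t,2\pi Kt)\,dt. \tag{21}$$

*The constant $\frac12$ cannot be improved over this class of systems.*

*Proof.* For $\zeta\in\mathcal B_K$, put $p_i=\zeta\cdot\gamma_{K,i}/D_i\in[-1,1]$, with $p_i=0$ where $D_i=0$. Choose $\zeta\in\mathcal B_K$ to maximize the concave function

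$$\zeta\cdot x-\int_0^1\sum_iD_i\big[(1-\varepsilon)|p_i|+\varepsilon p_i^2\big]\,dt.$$

The first-order condition provides measurable $\sigma_i\in[-1,1]$ with $\sigma_ip_i=|p_i|$ such that

$$y=x-\int_0^1\sum_ig_i\gamma_{K,i}\,dt,\qquad g_i=(1-\varepsilon)\sigma_i+2\varepsilon p_i,$$

is normal to $\mathcal B_K$ at $\zeta$. A fixed set of burns therefore produces $y$ at cost $\zeta\cdot y$.

The controller flies these burns and tracks each acceleration $g_ie_i$. It commands $u_i=g_i/\max\{\rho,|g_i|\}$ and supplies the remainder by thrust, at cost rate $D_i(|g_i|-\rho)_+$. It arrives exactly. Using $\zeta$ in Eq. (5) gives

$$J-V_K(\rho)\le\int_0^1\sum_iD_i\big[(|g_i|-\rho)_++|p_i|(\rho-|g_i|)\big]\,dt. \tag{22}$$

Where $p_i=0$, the bracket vanishes because $|g_i|\le1-\varepsilon$. Elsewhere $|g_i|=1-\varepsilon+2\varepsilon|p_i|$. The bracket is convex in $\rho$ and equals $2\varepsilon|p_i|(1-|p_i|)\le\varepsilon/2$ at both $\rho=1\pm\varepsilon$. This proves Eq. (21).

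For sharpness, take a scalar system with $e_1=1$ and $x>1$. Let $\Gamma$ fall linearly from $1$ to $\frac12$ on $[0,\delta]$ and then stay constant. Here $\eta=1$. The martingale that jumps at time $\delta$ to $0$ or $2$ with equal probabilities is admissible. Theorem 1 gives $C_0\ge(1-\delta)/2$, and $\delta$ is arbitrary. ∎

## VALIDATION

The comparison with existing strategies is analytical. It uses the $\delta\lambda$-dominant case, which is the case of the SWARM-EX example in [2], at a fixed uncertainty level.

**Theorem 4.** *In the near-circular model, let $D$ be constant, fix $0<\varepsilon<1$, and suppose that*

$$|x_1-2x_2|-\tfrac12(1+\varepsilon)D>\max\{|x_1|+\varepsilon D,\ |(x_3,x_4)|\}. \tag{23}$$

*Then $x$ is regular. For $H=0$, the following hold up to terms that vanish as $K\to\infty$ through even values.*

*(a) The minimax regret satisfies $\varepsilon D/6\le R_K(\varepsilon,0)\le\varepsilon D/3$.*

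*(b) Every controller that is optimal when $\rho\equiv1$ has regret at least $\varepsilon D/4$.*

*(c) Every controller whose burns do not depend on $\rho$ has regret at least $\varepsilon D$.*

*Proof.* By symmetry, assume $x_1-2x_2>0$. Let $\eta=(1,-2,0,0)$, so that $p=2t-1$.

Consider a tangential acceleration $Dg(t)\,\mathrm{sign}\,p$ with $1-\varepsilon\le g\le1+\varepsilon$. Its averaged effect $z$ satisfies

$$|z_1|\le\varepsilon D,\qquad 0\le z_1-2z_2\le\tfrac12(1+\varepsilon)D,\qquad z_3=z_4=0.$$

By Eq. (23), the middle term of Eq. (15) is strictly the largest for $y=x-z$. Hence $\eta$ is the only maximizer of $\zeta\cdot(x-z)$ over $B_0$.

Taking $g=\rho$, the objective in Eq. (8) is at most $\zeta\cdot(x-z)$, with equality at $\zeta=\eta$. This proves regularity, by the case $\rho\equiv1$, and gives

$$V_K(\rho)=\eta\cdot x-D\int_0^1\rho\,|p|\,dt+O(1/K). \tag{24}$$

(a) Equation (24) is Eq. (7) without the $o(\varepsilon)$ term. Equation (11) then also holds without that term, and Eq. (18) gives the lower bound.

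For the upper bound, track the acceleration with $g=1-\varepsilon+2\varepsilon|p|$ as in Theorem 3. The fixed burns cost $\eta\cdot x-D\int g|p|\,dt+O(1/K)$. The calculation in Eq. (22) bounds the regret by

$$2\varepsilon D\int_0^1|p|(1-|p|)\,dt+O(1/K)=\frac{\varepsilon D}3+O(1/K).$$

(b) Let $(v,u)$ be the plan flown when $\rho\equiv1$, and let $v_T$ be its tangential thrust. The radial component of $\Gamma_K^T\eta$ is $O(1/K)$. Optimality and Eq. (24) therefore give

$$\int\big(\|dv\|-p\,dv_T\big)+D\int_0^1\big(|p|-pu\big)\,dt=O(1/K),$$

and both integrands are nonnegative.

On the second half of the window, $0\le p\le1$, so $\|dv\|-dv_T\le2(\|dv\|-p\,dv_T)$. Splitting the drag integral at $p=K^{-1/2}$ gives $\int_{1/2}^1(1-u)\,dt=O(K^{-1/2})$. If $J_2$ is the cost of the second half, its contribution to $x_1$ is thus $J_2+D/2-o(1)$.

Now lower $\rho$ to $1-\varepsilon$ on the second half only. By causality the first half is unchanged, so the second half must make the same contribution to $x_1$. Drag supplies at most $(1-\varepsilon)D/2$, so the cost rises by at least $\varepsilon D/2-o(1)$. By Eq. (24), the clairvoyant cost rises by only $\varepsilon D/4+o(1)$.

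(c) The fixed burns must work when $\rho\equiv1-\varepsilon$, so they cost at least $V_K(1-\varepsilon)$. When $\rho\equiv1+\varepsilon$, the excess is at least $V_K(1-\varepsilon)-V_K(1+\varepsilon)=\varepsilon D+O(1/K)$. ∎

Part (b) covers any shrinking-horizon controller that re-solves the hybrid problem exactly with the unbiased forecast. Part (c) covers drag-only re-solving as in [9], provided that exact arrival is required throughout the density band. Table 2 expresses the results as fractions of the forecast savings $D/2$.

**Table 2. Worst-case fraction of the drag savings lost, under Eq. (23), for $H=0$ and $K\to\infty$.**

| Strategy | Fraction lost |
|---|---|
| Burns fixed in advance | at least $2\varepsilon$ |
| Re-solving with the unbiased forecast | at least $\varepsilon/2$ |
| Tracking law | at most $2\varepsilon/3$ |
| Minimax corrections, Eqs. (19) and (20) | $\varepsilon/3+o(\varepsilon)$ |
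| Any controller | at least $\varepsilon/3$ |

Equation (18) also measures the value of prediction. The 100-orbit SWARM-EX window lasts about 6.5 days. For a $\delta\lambda$-dominant reconfiguration of that length with a constant forecast, the limiting formula shows that one day of exact look-ahead removes two thirds of the first-order loss. Two days remove about 94%.

## CONCLUSIONS

Over extended windows in near-circular orbit, the first-order delta-v price of density uncertainty is determined by the nominal switching function. For regular reconfigurations, it vanishes when only $\delta a$ or $\delta e$ drives the cost. For strictly $\delta\lambda$-dominant reconfigurations with a constant forecast, it is $\varepsilon/3$ of the drag savings without look-ahead. It then falls with the cube of the part of the final drag arc that is unknown at the time of the switch. Re-solving with the unbiased forecast does not attain this limit. The optimal controller deliberately plans for a density that changes along the final arc.

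The results assume linear dynamics, exact navigation, symmetric drag limits, and measurement of the current density. Theorems 1 and 2 are limits without a rate, and no full-force simulation is reported. Theorem 1 covers swarms and forecasts with a diurnal bulge, but only in variational form. Closed forms for those cases, and the exact minimax cost at finite $\varepsilon$, remain open.

## REFERENCES

[1] M. Hunter and S. D'Amico, "Closed-form Optimal Solutions for Propulsive-Differential Drag Control of Spacecraft Swarms," AAS 22-581; arXiv:2610.31970.

[2] M. Hunter and S. D'Amico, "Closed-form Optimal Propulsive-Differential Drag Control for Large Reconfigurations of Spacecraft Swarms," AAS 23-181; arXiv:2610.31973.

[3] L. W. Neustadt, "Optimization, a Moment Problem, and Nonlinear Programming," *SIAM Journal on Control*, Vol. 2, 1964.

[4] A. W. Koenig and S. D'Amico, "Fast Algorithm for Fuel-Optimal Impulsive Control of Linear Systems with Time-Varying Cost," *IEEE Transactions on Automatic Control*, Vol. 66, 2021.

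[5] M. Chernick and S. D'Amico, "Closed-Form Optimal Impulsive Control of Spacecraft Relative Motion Using Reachable Set Theory," arXiv:2002.07832.

[6] M. Hunter and S. D'Amico, "Fast Fuel-Optimal Control of Linear Systems with Multiple Impulsive and Low-Thrust Actuators," arXiv:2612.06737.

[7] L. Mazal, D. Pérez, R. Bevilacqua, and F. Curti, "Spacecraft Rendezvous by Differential Drag Under Uncertainties," *Journal of Guidance, Control, and Dynamics*, Vol. 39, 2016.

[8] L. Dell'Elce and G. Kerschen, "Optimal Propellantless Rendez-vous Using Differential Drag," *Acta Astronautica*, Vol. 109, 2015.

[9] M. Hunter and S. D'Amico, "Robust Closed-form Framework for Drag-Propulsive Control of Formation Flight," IEEE Aerospace Conference, 2024; arXiv:2611.02321.

[10] A. Martin, L. Furieri, F. Dörfler, J. Lygeros, and G. Ferrari-Trecate, "Safe Control with Minimal Regret," arXiv:2203.00358.

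[11] K. Oguri and J. W. McMahon, "Stochastic Primer Vector for Robust Low-Thrust Trajectory Design Under Uncertainty," *Journal of Guidance, Control, and Dynamics*, Vol. 45, 2022.

[12] J.-M. Bismut, "Conjugate Convex Functions in Optimal Stochastic Control," *Journal of Mathematical Analysis and Applications*, Vol. 44, 1973.

[13] R. T. Rockafellar and R. J.-B. Wets, "Nonanticipativity and $\mathcal L^1$-Martingales in Stochastic Optimization Problems," *Mathematical Programming Study*, Vol. 6, 1976.

[14] E. Jouini and H. Kallal, "Martingales and Arbitrage in Securities Markets with Transaction Costs," *Journal of Economic Theory*, Vol. 66, 1995.

[15] G. Perakis and G. Roels, "Regret in the Newsvendor Model with Partial Information," *Operations Research*, Vol. 56, 2008.

[16] M. Sion, "On General Minimax Theorems," *Pacific Journal of Mathematics*, Vol. 8, 1958. The form used here states that the infimum and maximum of a continuous biaffine function on two convex sets may be exchanged when the maximizing set is compact.
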